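\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hO}{\widehat{O}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Reduce}{\mathbf{Reduce}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\wid}{width}
\DeclareMathOperator{\polylog}{polylog}

\title{An Asymptotically Sharp Angular Law for Markov Spectra\\ and Near-Optimal Model Reduction of Lazy Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
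Dmitriev and Dynkin (1946) bounded the argument of a single eigenvalue of $I-W$, where $W$ is a stochastic matrix. We bound all the arguments jointly. If $I-W$, or more generally an M-matrix, has $d$ nonzero eigenvalues, then the $j$ largest arguments add up to at most $\frac{\pi}{2}j(1-j/d)$. Equivalently, the arguments are dominated in convex order by the uniform distribution on $[-\pi/2,\pi/2]$. The directed $n$-cycle attains a $1-1/n$ fraction of this bound for every $j$. As a consequence, an eigenvalue of algebraic multiplicity $r$ of an $n$-state chain is also an eigenvalue of a circulant chain with at most $10n/r$ states. This solves Kolmogorov's eigenvalue problem with multiplicities, up to a constant factor in the number of states.

The inequality behind this law also limits the long term behaviour of lazy walks, reversible or not. If all holding probabilities are at least $1/2$, then the first $N$ steps from any $k\le n$ initial distributions are reproduced, to $\ell_1$-error $\eps$, by a linear system of order $O(\sqrt{nk}\log^4(nN/\eps))$. Order $\Omega(\sqrt{nk})$ is necessary in the worst case once $N\ge 2n/k$.

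Finally, for an arbitrary chain with $m$ transitions and $k$ start states, we give a randomized algorithm that compresses these trajectories to $\hO(r^*)$ vectors in $\hO(r^*(m+k^2))$ arithmetic operations.\footnote{$\hO(\cdot)$ hides factors polynomial in $\log(nN/\eps)$.} Here $r^*$ is the optimal dimension for the given instance, measured at a polynomially smaller error and a logarithmically longer horizon.
\end{abstract}

\tableofcontents

\section{Introduction}

Cheng et al.~\cite{CCLPT} showed how to sparsify polynomials in the transition matrix of an undirected graph. Jindal and Kolev~\cite{JK} concentrated on the lazy walks $W_p^N$, where $W_p=(1-p)I+pD^{-1}M$, and on mixtures of them. Their aim was a small description of the long term behaviour of a Markov chain, at a cost polylogarithmic in $N$ for each walk in the mixture. Ahmadinejad et al.~\cite{APPSV} later sparsified powers of Eulerian directed graphs. In all of these works the size of the description is polynomial in $1/\eps$.

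For reversible chains, small descriptions also exist at high precision. The spectrum is real, so rational approximation places a whole trajectory close to a subspace of polylogarithmic dimension; see Penzl~\cite{Penzl} and Beckermann and Townsend~\cite{BT}. Orecchia, Sachdeva and Vishnoi~\cite{OSV} used rational approximation to apply the heat kernel in nearly linear time. Fornace and Lindsey~\cite{FL} recently developed an approximation theory for compressing reversible chains. Without reversibility these arguments break down, since a mode may rotate many times before it decays. The basic question is then how many such modes a chain can have.

For a single mode this goes back to Kolmogorov, who asked which complex numbers are eigenvalues of $n\times n$ stochastic matrices. Dmitriev and Dynkin~\cite{DD} proved that every eigenvalue $\lambda\neq1$ satisfies $|\arg(1-\lambda)|\le\pi/2-\pi/n$, and Karpelevich~\cite{Kar} determined the whole region. These theorems constrain one eigenvalue at a time. They do not exclude that nearly all eigenvalues are extremal at once.

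The closest joint bound that we know is due to Cohen et al.~\cite{CKP}. For an Eulerian Laplacian $L$ with symmetric part $U$ they proved $\|U^{+/2}LU^{+/2}\|_F^2=O(n^2)$. This bounds by $O(n^2/K^2)$ the number of directions in which the skew part of $L$ exceeds $U$ by a factor $K$, which says nothing when $K\le\sqrt n$. We show that the correct order is $n/K$, and that it comes from a distributional inequality with the optimal constant.

\section{Our Results}

Subsection~\ref{sub:law} states the angular law and its consequence for multiple eigenvalues. Subsection~\ref{sub:order} determines, up to logarithmic factors, the order to which a chain with holding probabilities at least $1/2$ can be reduced. Subsection~\ref{sub:alg} gives an algorithm whose cost follows the optimal dimension of the instance.

\subsection{Angular Distribution of the Eigenvalues}\label{sub:law}

An \emph{M-matrix} has the form $aI-M$, where $M$ is entrywise nonnegative and $a$ is at least the spectral radius of $M$. Examples are $I-W$ for a stochastic or substochastic $W$, and $-Q$ for a Markov generator $Q$. The nonzero eigenvalues of an M-matrix have positive real part. We always count eigenvalues with algebraic multiplicity.

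\begin{thm}[Angular Law]\label{thm:law}
Let an M-matrix have $d\ge1$ nonzero eigenvalues, with arguments $\phi_1\ge\dots\ge\phi_d$ in $(-\pi/2,\pi/2)$. Then:
\begin{enumerate}
\item[a)] $\phi_1+\dots+\phi_j\le\frac{\pi}{2}\,j\,(1-j/d)$ for every $1\le j\le d$;
\item[b)] $\frac1d\sum_{j}\Phi(\phi_j)\le\frac1\pi\int_{-\pi/2}^{\pi/2}\Phi(x)\,dx$ for every continuous convex $\Phi$ on $[-\pi/2,\pi/2]$;
\item[c)] for every $K>0$, at most $2d/(\pi K)$ nonzero eigenvalues satisfy $\im\lambda\ge K\re\lambda$.
\end{enumerate}
\end{thm}

For the directed $n$-cycle we have $d=n-1$ and $\phi_j=\pi/2-\pi j/n$. The left side of a) is then exactly $1-1/n$ times the right side, for every $j$, and b) tends to equality as $n\to\infty$. For $j=1$ the Dmitriev--Dynkin bound is stronger than a). We do not know whether the $n$-cycle exactly maximizes every partial sum among $n$-state chains.

Let $\Pi_b$ be the convex hull of the $b$-th roots of unity. Its points are the eigenvalues of the circulant stochastic matrices of order $b$.

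\begin{thm}[Kolmogorov's Problem with Multiplicities]\label{thm:mult}
If $\lambda$ is an eigenvalue of algebraic multiplicity at least $r\ge 1$ of an $n\times n$ stochastic matrix, then $\lambda\in\Pi_b$ for some $b\le10n/r$. Conversely, if $\lambda\in\Pi_b$ for some $b\le n/r$, then $\lambda$ is an eigenvalue of multiplicity at least $r$ of some $n\times n$ stochastic matrix.
\end{thm}

\subsection{Model Reduction of Lazy Markov Chains}\label{sub:order}

Let $W$ be a row-stochastic $n\times n$ matrix with $m$ nonzero entries. We call it \emph{$\beta$-lazy} if $W_{uu}\ge\beta$ for all $u$. Throughout, $N\ge1$ is an integer, $\eps\in(0,1/2]$ and $\Gamma=2nN/\eps$. Fix initial distributions $\mu_1,\dots,\mu_k$ with $k\le n$. We write $\wid(N,\eps)$ for the least dimension of a subspace of $\R^n$ that is within $\ell_1$-distance $\eps$ of $(W^\T)^t\mu_i$ for all $i$ and all $0\le t\le N$.

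\begin{thm}[Order of a Lazy Chain]\label{thm:order}
Suppose $W$ is $\beta$-lazy with $0<\beta\le1/2$. Then for some $r=O(\sqrt{nk/\beta}\,\log^4\Gamma)$ there are $C\in\R^{n\times r}$, $\widehat W\in\R^{r\times r}$ and $b_1,\dots,b_k\in\R^r$ such that
\[
\big\|(W^\T)^t\mu_i-C\widehat W^tb_i\big\|_1\le\eps\qquad\text{for all $i$ and all $0\le t\le N$.}
\]
In particular $\wid(N,\eps)\le r$. Conversely, for all $k\le n$ and $N\ge2n/k$, there are a $\frac12$-lazy chain and $k$ start states with $\wid(N,1/2)\ge\sqrt{nk}/8$.
\end{thm}

The matrix $\widehat W$ need not be nonnegative. Laziness cannot be dropped: for $N\ge n-1$, a single trajectory of the directed cycle has width $n$.

By convexity, the same subspace serves every polynomial $\sum_{t\le N}\gamma_tW^t$ whose coefficients form a probability distribution. This includes the mixtures of binomial distributions of~\cite{JK}. It also covers continuous time. If a generator $Q$ has exit rates at most $\Lambda$, then $e^{tQ}$ is a Poisson mixture of powers of the $\frac12$-lazy matrix $I+Q/(2\Lambda)$. Hence a horizon $N=O(\Lambda t_{\max}+\log(1/\eps))$ handles all $t\le t_{\max}$ with error $2\eps$.

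\subsection{An Algorithm That Adapts to the Optimal Dimension}\label{sub:alg}

Here the initial distributions are the point masses $e_u$ on a set $S$ of $k$ states. No laziness is assumed.

\begin{thm}[Adaptive Compression]\label{thm:alg}
There are an absolute constant $c_0$ and a randomized algorithm $\Reduce$ with the following guarantee. Given $W,S,N,\eps$, let $r^*=\wid(\lceil c_0N\log\Gamma\rceil,\Gamma^{-c_0})$, which is not part of the input. With high probability, in $\hO(r^*(m+k^2))$ arithmetic operations, the algorithm outputs $\hO(r^*)$ triples $(c_a,x_a,y_a)$, with $x_a\in\C^n$ and $y_a\in\C^S$, such that
\[
\Big\|(W^\T)^te_u-\sum_ac_a(t)\,y_a(u)\,x_a\Big\|_1\le\eps\qquad\text{for all $u\in S$ and all $0\le t\le N$.}
\]
Each scalar $c_a(t)$ can be evaluated in $\hO(1)$ operations.
\end{thm}

If $m=O(n)$ and $k\le\sqrt n$, the cost is nearly linear in the size $nr^*$ of a dense optimal basis. Combining Theorems~\ref{thm:order} and~\ref{thm:alg} gives the following worst-case bound.

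\begin{cor}[Many Start States]
For a $\frac12$-lazy chain and $k\le\sqrt m$ start states, $\hO(m\sqrt{nk})$ operations suffice, with high probability, to compute the representation in Theorem~\ref{thm:alg}. Afterwards any $(W^t)_{uv}$ with $u\in S$ and $t\le N$ is available to error $\eps$ in $\hO(\sqrt{nk})$ operations.
\end{cor}

Thus the bound grows with $\sqrt k$ and not with $k$. For comparison, direct iteration costs $O(kmN)$ and repeated squaring costs $O(n^\omega\log N)$. We count operations on complex numbers, including rounding, square roots, roots of unity and Gaussian samples. We claim no bound on bit complexity or parallel depth.

\paragraph{Origin of the ideas.}
Theorem~\ref{thm:law} joins three known ingredients. The first is a spanning tree polynomial of Eulerian digraphs, studied in knot theory by Murasugi and Stoimenow~\cite{MS}. The second is the integrated form, due to Eremenko and Fryntov~\cite{EF}, of Obrechkoff's inequality~\cite{Obr} for polynomials with nonnegative coefficients. The third compares the arguments of the eigenvalues with the phases of a matrix~\cite{HS,WCKQ}. We prove what we need of each.

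The expansion in Section~\ref{sec:tree} is a rational Krylov method~\cite{Ruhe}, and we compress it with the randomized range finder of~\cite{HMT}. The solver in Section~\ref{sec:solver} draws on repeated squaring~\cite{PS}, preconditioned normal equations~\cite{CKP}, and the sums of symmetrized Laplacians that serve as norms in~\cite{CKK,AKM}. Its analysis resembles the use of half time derivatives for parabolic equations~\cite{Kap}.

\section{Background on Eulerian Graphs}\label{sec:back}

For a square matrix $Z$ let $\re Z=(Z+Z^*)/2$ and $\im Z=(Z-Z^*)/(2i)$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, and $\|x\|_H^2=x^*Hx$. The $j$-th largest singular value is $\sigma_j$, taken to be zero beyond the rank. We often use the identity
\begin{equation}\label{eq:basic}
2\re(I-Z)=(I-Z)^*(I-Z)+(I-Z^*Z).
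\end{equation}
If $Z$ is a contraction, both terms on the right are positive semidefinite.

An \emph{Eulerian digraph} is a nonnegative matrix $M$ whose row sums equal the corresponding column sums. Loops are allowed. These sums, assumed positive, form the diagonal matrix $D$. The Laplacian is $L=D-M$ and the transition matrix is $D^{-1}M$. The \emph{normalized matrix} $X=D^{-1/2}M^\T D^{-1/2}$ is a contraction.

\begin{fact}\label{fact:lazy}
If $D^{-1}M$ is $\beta$-lazy with $\beta<1$, then $I-X^*X\succeq2\beta\re(I-X)$.
\end{fact}
\begin{proof}
We have $I-X=(1-\beta)(I-X_0)$, where $X_0$ is the normalized matrix of $M-\beta D$. Identity \eqref{eq:basic} for $X_0$ gives $(I-X)^*(I-X)\preceq2(1-\beta)\re(I-X)$. Now apply \eqref{eq:basic} to $X$.
\end{proof}

\subsection{Prior Algorithms}

The next three results are needed only for the running time in Theorem~\ref{thm:alg}. They are randomized and succeed with high probability.

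\begin{thm}[{\cite[Section 7.1]{CKP} with the solver of \cite{CKK}}]\label{thm:pr}
Let $W$ be stochastic with $m$ nonzero entries, let $\alpha,\delta\in(0,1)$, and let $x^\T=\frac\alpha n\mathbf 1^\T+(1-\alpha)x^\T W$. A vector $\tilde x$ with $\|\tilde x-x\|_1\le\delta$ can be computed in time $m\polylog(n/(\alpha\delta))$.
\end{thm}

\begin{thm}[{\cite[Section 4.6]{APPSV}}]\label{thm:sv}
Let an Eulerian digraph have $n$ vertices, $m$ arcs, integer weights at most $w$, and normalized matrix $X$ with $\sigma_2(X)\le1-\gamma$. Given $t$, in time $m\polylog(nwt/\gamma)$ one can compute an Eulerian digraph with the same degrees and $n\polylog(nwt/\gamma)$ arcs, whose normalized matrix $\widetilde X$ satisfies, for $Z=X^t$ and all $x,y\in\C^n$,
\[
|x^*(\widetilde X-Z)y|\le\tfrac18\big(x^*(I-ZZ^*)x+y^*(I-Z^*Z)y\big).
\]
\end{thm}

\begin{thm}[{\cite[Theorem 1.2]{KLPSS}}]\label{thm:bdd}
Let $H\in\C^{n\times n}$ be Hermitian, positive definite and diagonally dominant, with $m$ nonzero entries. Given $b$, a vector $x$ with $\|x-H^{-1}b\|_H\le\delta\|H^{-1}b\|_H$ can be computed in time $m\polylog(n)\log(1/\delta)$.
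\end{thm}

If $n\le\log\Gamma$, we solve all linear systems by Gaussian elimination instead. Otherwise we make $n^{O(1)}$ calls to these algorithms and take a union bound.

\subsection{Reduction to Eulerian Graphs}

Scaling by a stationary distribution and then patching the degrees is a standard device~\cite{CKP,APPSV}. We use the following form of it.

\begin{lem}[Eulerian Approximation]\label{lem:euler}
For every stochastic $W$ and $\eta\in(0,1/2)$ there is a connected Eulerian digraph on the $n$ states and one new vertex $\star$, with $O(m)$ arcs and integer weights at most $(n/\eta)^{O(1)}$, such that:
\begin{enumerate}
\item[a)] for each original state, the rows of $D^{-1}M$ and $W$ are within $\ell_1$-distance $\eta$;
\item[b)] $\star$ has holding probability at least $1/2$, and $D_{uu}/\tr D\ge\eta/(512n)$ for all $u$;
\item[c)] $\sigma_2(X)\le1-(\eta/n)^{O(1)}$.
\end{enumerate}
It can be computed with high probability in time $m\polylog(n/\eta)$.
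\end{lem}
\begin{proof}
Let $\alpha=\eta/32$ and $K=\lceil n^2/\alpha^2\rceil$. Take $x,\tilde x$ as in Theorem~\ref{thm:pr} with $\delta=\alpha^2/n$. Since $x_u\ge\alpha/n$, we have $|\tilde x_u-x_u|\le\alpha x_u$ and $n\le\alpha Kx_u$. Give the arc $(u,v)$ weight $\lfloor K\tilde x_uW_{uv}\rfloor$. The resulting out-weight and in-weight of $u$ satisfy
\[
o_u\ge(1-2\alpha)Kx_u,\qquad i_u\le\frac{1+\alpha}{1-\alpha}Kx_u\le(1+3\alpha)Kx_u .
\]
Add an arc $(u,\star)$ of weight $1+(i_u-o_u)^+$, an arc $(\star,u)$ of weight $1+(o_u-i_u)^+$, and a unit loop at $u$. Give $\star$ a loop of weight $3K$. Every original vertex is now balanced, and hence so is $\star$.

Row $u$ of $M$ differs from $K\tilde x_u$ times row $u$ of $W$ by at most $n+5\alpha Kx_u+2\le8\alpha Kx_u$ in $\ell_1$. After normalization the difference is at most $16\alpha/(1-\alpha)\le\eta$, which proves a). The arcs from $\star$ to other vertices weigh at most $3K$ in total, and $Kx_u/2\le D_{uu}\le2Kx_u$. So $\tr D\le8K$, and b) follows.

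For c), note that $y^\T Ly\ge\sum_u(y_u-y_\star)^2\ge y^\T Dy/\tr D$ whenever $\mathbf 1^\T Dy=0$. The second smallest eigenvalue of $\re(I-X)$ is therefore at least $1/\tr D$. Apply Fact~\ref{fact:lazy} with $\beta=1/\tr D$.
\end{proof}

\paragraph{Parameters and coordinates.}
Let $c$ be a sufficiently large absolute constant. In Sections~\ref{sec:tree}--\ref{sec:alg} we use
\[
\eta=\Gamma^{-8c},\qquad q=\lceil8c\log_2\Gamma\rceil,\qquad\rho=\frac N{N+1},\qquad J=\lceil\log_2(N+1)\rceil .
\]
Apply Lemma~\ref{lem:euler}, and put $\bar D=D/\tr D$ and $\kappa=\sqrt{512n/\eta}$. We extend vectors by zero at $\star$, and let $B$ be the matrix with columns $\bar D^{-1/2}\mu_i$. Replacing one step of the walk at a time gives
\begin{equation}\label{eq:traj}
\big\|\bar D^{1/2}X^tBe_i-(W^\T)^t\mu_i\big\|_1\le t\eta .
\end{equation}
Moreover, for every vector $y$,
\begin{equation}\label{eq:norms}
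\|\bar D^{1/2}y\|_1\le\|y\|\le\kappa\|\bar D^{1/2}y\|_1,\qquad\text{and}\qquad 2^{-q}\|B\|\le2^{-q}\kappa\sqrt k\le\Gamma^{-3c}.
\end{equation}

\begin{fact}[Projection]\label{fact:proj}
Let $X$ be a contraction and $P$ an orthogonal projection. If $\|(I-P)X^tb\|\le\delta$ for all $t\le t_0$, then $\|X^tb-(PXP)^tPb\|\le(t+1)\delta$ for all $t\le t_0$.
\end{fact}
\begin{proof}
The vectors $v_t=PX^tb-(PXP)^tPb$ satisfy $v_0=0$ and $v_{t+1}=PXv_t+PX(I-P)X^tb$. Hence $\|v_t\|\le t\delta$.
\end{proof}

\section{The Angular Law}\label{sec:law}

This section proves Theorem~\ref{thm:law}. We first prove the law for the phases of an Eulerian Laplacian, and then pass to eigenvalues.

Let $Z=U+iA$ be a $d\times d$ matrix with $U=\re Z$ positive definite and $A=\im Z$. Let $s_1\ge\dots\ge s_d$ be the eigenvalues of $U^{-1/2}AU^{-1/2}$. The \emph{phases} of $Z$ are the numbers $\psi_j=\arctan s_j$. They do not change under a congruence $Z\mapsto F^*ZF$ with $F$ invertible.

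Consider a connected Eulerian digraph on $d+1$ vertices. Its \emph{reduced Laplacian} $\widehat L$ is $L$ without the last row and column. All row and column sums of $L$ vanish, so
\begin{equation}\label{eq:reduced}
L=E\widehat LE^\T,\qquad E=\begin{pmatrix}I_d\\-\mathbf 1^\T\end{pmatrix}.
\end{equation}
The matrix $\re\widehat L$ is the reduced Laplacian of a connected undirected graph, and so it is positive definite.

\subsection{Phases of an Eulerian Laplacian}

\begin{lem}[Phase Inequality]\label{lem:phase}
The phases of $\widehat L$ satisfy
\begin{equation}\label{eq:hinge}
\sum_{j=1}^d(\psi_j-x)^+\le\frac d{2\pi}\Big(\frac\pi2-x\Big)^2\qquad\text{for all }x\in[-\pi/2,\pi/2].
\end{equation}
\end{lem}
\begin{proof}
Let $p(z)=\det(\widehat L+z\widehat L^\T)$. Because the digraph is Eulerian, $L+zL^\T$ is the Laplacian of the arc weights $M_{uv}+zM_{vu}$. The directed matrix-tree theorem gives
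\[
p(z)=\sum_{\mathcal T}\prod_{(u,v)\in\mathcal T}(M_{uv}+zM_{vu}),
\]
where $\mathcal T$ ranges over the spanning trees oriented towards the last vertex. So $p$ has nonnegative coefficients, and $|p(z)|\le p(|z|)$.

Write $\widehat L=U+iA$, so that $\widehat L^\T=U-iA$. With $\theta_j=\pi-2\psi_j\in(0,2\pi)$ we have
\[
p(z)=\det U\prod_j\big(1+is_j+z(1-is_j)\big)=p(0)\prod_j\big(1-ze^{i\theta_j}\big).
\]
The matrix $U^{-1/2}AU^{-1/2}$ has purely imaginary entries, so its spectrum is symmetric about zero. Hence $\sum_j\theta_j=d\pi$.

For $|y|\le2\pi$, expanding the logarithm gives
\[
g(y):=\int_0^1\log|1-re^{iy}|\,\frac{dr}r=-\sum_{l\ge1}\frac{\cos ly}{l^2}=-\frac{\pi^2}6+\frac{\pi|y|}2-\frac{y^2}4 .
\]
Fix $a\in[0,2\pi]$ and integrate the inequality $\log|p(re^{-ia})|-\log p(r)\le0$ against $dr/r$ over $(0,1)$. We obtain
\[
0\ge\sum_j\big(g(\theta_j-a)-g(\theta_j)\big)=\sum_j\Big(\pi(a-\theta_j)^++\frac a2(\theta_j-\pi)-\frac{a^2}4\Big)=\pi\sum_j(a-\theta_j)^+-\frac{da^2}4 .
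\]
The choice $a=\pi-2x$ gives \eqref{eq:hinge}.
\end{proof}

We record two consequences of \eqref{eq:hinge}. Taking $x=\pi/2-\pi j/d$ yields
\begin{equation}\label{eq:partial}
\psi_1+\dots+\psi_j\le jx+\frac{\pi j^2}{2d}=\frac\pi2\,j\Big(1-\frac jd\Big).
\end{equation}
If $\tan\psi_j\ge K>0$, then $\psi_1,\dots,\psi_j\ge\pi/2-1/K$. So \eqref{eq:partial} gives
\begin{equation}\label{eq:count}
\#\{j:\tan\psi_j\ge K\}\le\frac{2d}{\pi K}.
\end{equation}

\begin{cor}\label{cor:inertia}
Let $X$ be the normalized matrix of a connected Eulerian digraph on $n$ vertices. For every $K>0$, the matrix $\im X-K\re(I-X)$ has at most $n/K$ positive eigenvalues.
\end{cor}
\begin{proof}
By \eqref{eq:reduced} this matrix equals $D^{-1/2}E(A-KU)E^\T D^{-1/2}$. The matrix $A-KU$ has one positive eigenvalue for each $s_j>K$. Apply \eqref{eq:count}.
\end{proof}

\subsection{From Phases to Eigenvalues}

\begin{lem}[cf.~\cite{HS,WCKQ}]\label{lem:hs}
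Suppose $\re Z$ is positive definite. The arguments $\phi_1\ge\dots\ge\phi_d$ of the eigenvalues of $Z$ and the phases of $Z$ satisfy $\phi_1+\dots+\phi_j\le\psi_1+\dots+\psi_j$ for all $j$.
\end{lem}
\begin{proof}
By Schur triangularization there is an isometry $F\in\C^{d\times j}$ such that the eigenvalues of $F^*ZF=U'+iA'$ are the $j$ eigenvalues of $Z$ with the largest arguments. By the Courant--Fischer theorem for the quotient $x^*Ax/x^*Ux$, the phases of $F^*ZF$ satisfy $\psi_l'\le\psi_l$ for $l\le j$.

For $t\in[0,1]$, all eigenvalues of $U'+itA'$ lie in the open right half-plane. The sum of their arguments and the sum of the phases of $U'+itA'$ are both continuous in $t$. Both are arguments of $\det(U'+itA')$, and both vanish at $t=0$. They therefore agree at $t=1$, which gives $\sum_{l\le j}\phi_l=\sum_{l\le j}\psi_l'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
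We show that \eqref{eq:hinge} holds with $\phi_j$ in place of $\psi_j$. Both sides are additive over the irreducible diagonal blocks of the matrix, and these blocks are M-matrices. So let $Z$ be an irreducible M-matrix with $d\ge1$ nonzero eigenvalues.

By the Perron--Frobenius theorem there are positive vectors $v,w$ and $\lambda_0\ge0$ with $Zv=\lambda_0v$ and $w^\T Z=\lambda_0w^\T$. Put $Z_0=\diag(w)Z\diag(v)$ and $D_0=\diag(w)\diag(v)$. Then $Z$ is similar to $D_0^{-1}Z_0$. Row $u$ and column $u$ of $Z_0$ both sum to $\lambda_0v_uw_u$. There are two cases.
\begin{itemize}
\item If $\lambda_0>0$, join a new vertex to each $u$ by arcs of weight $\lambda_0v_uw_u$ in both directions. Then $Z_0$ is the reduced Laplacian $\widehat L$ of a connected Eulerian digraph. Put $C=D_0^{-1}$.
\item If $\lambda_0=0$, then $Z_0=E\widehat LE^\T$ is itself the Laplacian of a connected Eulerian digraph. Put $C=E^\T D_0^{-1}E$.
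\end{itemize}
In both cases $C$ is positive definite, $\widehat L$ has order $d$, and the nonzero eigenvalues of $Z$ are the eigenvalues of $C^{1/2}\widehat LC^{1/2}$. This matrix has the same phases as $\widehat L$. By Lemma~\ref{lem:hs},
\[
\sum_j(\phi_j-x)^+=\max_{0\le j\le d}\ \sum_{l\le j}(\phi_l-x)\le\sum_j(\psi_j-x)^+ ,
\]
and Lemma~\ref{lem:phase} gives \eqref{eq:hinge} for the $\phi_j$.

Parts a) and c) now follow as \eqref{eq:partial} and \eqref{eq:count} did. Inequality \eqref{eq:hinge} is part b) for $\Phi(y)=(y-x)^+$. For affine $\Phi$, part b) is an equality, because $\sum_j\phi_j=0$. Every continuous convex function is a uniform limit of an affine function plus nonnegative combinations of the functions $(y-x)^+$. This proves b).
\end{proof}

\section{Multiple Eigenvalues of Stochastic Matrices}

We deduce Theorem~\ref{thm:mult} by applying the angular law to a suitable power of the chain.

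\begin{proof}[Proof of Theorem~\ref{thm:mult}]
For the converse statement, take a direct sum of $r$ copies of a circulant matrix and an identity matrix.

For the first statement we may assume $\lambda\notin\{0,1\}$, so that $r<n$. Write $\lambda=\varrho e^{i\vartheta}$ and $\delta=\pi r/(2n)<\pi/2$. By Dirichlet's approximation theorem there are integers $1\le l\le\lceil4n/r\rceil$ and $a$ such that $l\vartheta=2\pi a+\xi$ with $|\xi|\le\delta$.

The M-matrix $I-W^l$ has the eigenvalue $1-\lambda^l$ with multiplicity at least $r$. By Theorem~\ref{thm:law}.a with $j=r$, and by conjugation, either $\lambda^l=1$ or $|\arg(1-\lambda^l)|\le\pi/2-\delta$. In both cases $\varrho^l\sin|\xi|\tan\delta\le1-\varrho^l\cos\xi$, that is, $\varrho^l\cos(\delta-|\xi|)\le\cos\delta$. Hence
\begin{equation}\label{eq:radius}
\log\frac1\varrho\ge\frac1l\int_{\delta-|\xi|}^{\delta}\tan y\,dy\ge\frac{|\xi|}l\cdot\frac\delta2 .
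\end{equation}

Let $b$ be the least multiple of $l$ with $b\ge5n/r$. Then $b\le9n/r+1\le10n/r$. Since $b\ge5$, we also have $\tan(\pi/b)\le1.2\pi/b\le\delta/2$.

Let $R(y)$ be the radius of $\Pi_b$ in the direction $e^{iy}$. Between the vertices at angles $0$ and $2\pi/b$ it equals $\cos(\pi/b)/\cos(y-\pi/b)$. So $\log(1/R)$ vanishes at the vertices and is $\tan(\pi/b)$-Lipschitz. The polygon has a vertex at angle $2\pi a/l$, and therefore $\log(1/R(\vartheta))\le(|\xi|/l)(\delta/2)$. With \eqref{eq:radius} this gives $\varrho\le R(\vartheta)$.
\end{proof}

\section{Counting Approximate Eigenvectors}

The matrix $X$ need not be normal, so its eigenvalues alone do not control its powers. We need a version of the angular law for approximate eigenspaces.

Let $X$ be a contraction and $s>0$. An \emph{$s$-family} consists of angles $\theta_a$ at pairwise circular distance at least $200s$, together with subspaces $E_a$ such that
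\[
\|(e^{i\theta_a}I-X)f\|\le s\|f\|\qquad\text{for all }f\in E_a .
\]
Its \emph{size} is $r=\sum_a\dim E_a$. Let $F_a$ be a matrix whose columns are an orthonormal basis of $E_a$, and let $F$ be the concatenation of the $F_a$.

\begin{lem}[Near Orthogonality]\label{lem:gram}
Every $s$-family satisfies $\|F^*F-I\|_*\le r/16$. In particular its size is at most twice the order of $X$.
\end{lem}
\begin{proof}
Let $\Delta=I-X^*X\succeq0$. A unit vector $f\in E_a$ has $\|Xf\|\ge1-s$, and so
\begin{equation}\label{eq:defect}
f^*\Delta f\le2s .
\end{equation}
Let $f\in E_a$ and $f'\in E_b$ be unit vectors with $a\ne b$. By Cauchy--Schwarz, $|f^*f'-(Xf)^*Xf'|=|f^*\Delta f'|\le2s$. Also $|(Xf)^*Xf'-e^{i(\theta_b-\theta_a)}f^*f'|\le2s$. Hence
\[
\|F_a^*F_b\|\le\frac{4s}{|e^{i\theta_a}-e^{i\theta_b}|}\le\frac{2\pi s}{\operatorname{dist}(\theta_a,\theta_b)} .
\]
Since $\|F_a^*F_b\|_F^2\le\dim E_a\cdot\|F_a^*F_b\|^2$, we get
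\[
\|F^*F-I\|_F^2\le2r\sum_{j\ge1}\Big(\frac{\pi}{100j}\Big)^2\le\frac r{256}.
\]
The nuclear norm is at most $\sqrt r$ times the Frobenius norm. It follows that $F^*F$ has rank at least $15r/16$.
\end{proof}

\begin{lem}[Fast Rotations Are Few]\label{lem:few}
Let $X$ be the normalized matrix of a connected $\beta$-lazy Eulerian digraph on $n$ vertices, with $0<\beta<1$, and consider an $s$-family.
\begin{enumerate}
\item[a)] If $s<\beta/2$, then $E_a=\{0\}$ whenever $\pi/2<|\theta_a|\le\pi$.
\item[b)] If $\Theta\ge16s$ and all $\theta_a$ lie in $[\Theta,2\Theta]\cap(0,\pi/2]$, then $r\le32ns/(\beta\Theta)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $U=\re(I-X)$. By Fact~\ref{fact:lazy} and \eqref{eq:defect}, every unit vector $f\in E_a$ satisfies
\[
1-\cos\theta_a-s\le f^*Uf\le s/\beta .
\]
This proves a).

For b), write $XF=FZ+R$, where $Z$ is diagonal with entries $e^{i\theta_a}$ and each column of $R$ has norm at most $s$. Put $K=\beta\Theta/(16s)$. Since $F^*F-I$ is Hermitian,
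\[
F^*(\im X-KU)F=\im Z+\Xi,\qquad\Xi=\im\big((F^*F-I)(Z-I)\big)+\im(F^*R)-KF^*UF .
\]
We have $\|Z-I\|\le2\Theta$, $\|F^*R\|_*\le\|F\|_F\|R\|_F\le rs$, and $\|F^*UF\|_*=\tr(F^*UF)\le rs/\beta$. Lemma~\ref{lem:gram} then gives
\[
\|\Xi\|_*\le\frac{r\Theta}8+rs+\frac{Krs}\beta\le\frac{r\Theta}4 .
\]
So $\Xi\succeq-\frac\Theta2I$ on a subspace of dimension at least $r/2$. On the other hand $\im Z\succeq\frac{2\Theta}\pi I$. Thus $F^*(\im X-KU)F$ has at least $r/2$ positive eigenvalues, and so does $\im X-KU$. Corollary~\ref{cor:inertia} gives $r/2\le n/K$.
\end{proof}

\section{A Dyadic Expansion of the Resolvent}\label{sec:tree}

In this section $X$ is any contraction, $B$ is any matrix with $k$ columns, and $Y=\rho X$. We expand $X^tB$ along a tree of arcs of the unit circle.

The root $o$ is the whole circle. For $h=0,\dots,J$, level $h$ consists of $8q2^h$ equal arcs. The arcs of level $0$ are the children of the root, and each arc of level $h<J$ has its two halves as children. For an arc $\tau$ of level $h$, with midpoint $e^{i\theta_\tau}$ and parent $\tau^+$, define
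\[
\ell_\tau=2^{-h},\qquad w_\tau=(1+\ell_\tau)e^{i\theta_\tau},\qquad T_\tau=\ell_\tau(w_\tau I-Y)^{-1},\qquad u_\tau(z)=\frac{w_\tau-z}{\ell_\tau},
\]
and
\[
G_o=B,\quad G_\tau=T_\tau^qG_{\tau^+},\qquad\chi_o=1,\quad\chi_\tau=u_\tau^q\chi_{\tau^+}.
\]
We have $\|T_\tau\|\le\ell_\tau/(\ell_\tau+1-\rho)\le1$, and $\|T_\tau\|\le1/2$ on level $J$. For $z\in\tau$ we have $|u_\tau(z)|\le1+1/(2q)$. Hence $|u_\tau(z)|^j\le2$ for all $j\le q$.

A \emph{$\delta$-pruning} is a subtree containing the root, together with an orthogonal projection $P_\tau$ on $\C^k$ at each of its nodes, such that:
\begin{itemize}
\item $\|G_\tau(I-P_\tau)\|\le\delta$ at every node of the subtree;
\item $P_o=I$, and $P_\tau=0$ on level $J$;
\item all children of $\tau$ belong to the subtree if $P_\tau\ne0$, and none does if $P_\tau=0$.
\end{itemize}

\begin{lem}[Expansion]\label{lem:expand}
For every $\delta$-pruning and all $0\le t\le N$,
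\[
\Big\|X^tB-\sum_{\tau\ne o}\sum_{j=0}^{q-1}c_{\tau,j}(t)\,T_\tau^{j+1}G_{\tau^+}P_{\tau^+}\Big\|\le60qN^2\delta,\qquad c_{\tau,j}(t)=\frac{\rho^{-t}}{2\pi i\,\ell_\tau}\int_\tau z^t\chi_{\tau^+}(z)u_\tau(z)^j\,dz,
\]
where $\tau$ ranges over the subtree. The matrices in the sum have total rank at most $8q^2k+2q\sum_{\tau\ne o}\operatorname{rank}P_\tau$.
\end{lem}
\begin{proof}
Let $R(z)=(zI-Y)^{-1}$. The resolvent identity reads $R(z)=\ell_\tau^{-1}T_\tau+u_\tau(z)R(z)T_\tau$. Iterating it $q$ times gives
\[
\chi_{\tau^+}(z)R(z)G_{\tau^+}=\frac{\chi_{\tau^+}(z)}{\ell_\tau}\sum_{j=0}^{q-1}u_\tau(z)^jT_\tau^{j+1}G_{\tau^+}+\chi_\tau(z)R(z)G_\tau .
\]
Fix $z$ on the circle, and telescope this identity along the path from the root to the leaf that contains $z$. This expresses $R(z)B$ as a sum over the path plus a remainder at the leaf.

In the term of level $h$, replacing $G_{\tau^+}$ by $G_{\tau^+}P_{\tau^+}$ costs at most $2q4^h\delta$. At the leaf $\|G_\tau\|\le\delta$, so dropping the remainder costs at most $2^{J+1}(N+1)\delta$. Since $N+1\le2^J\le2N$, the total is at most $5q4^J\delta\le20qN^2\delta$. The error bound follows from $X^t=\frac{\rho^{-t}}{2\pi i}\oint z^tR(z)\,dz$ and $\rho^{-t}\le e$. The rank bound holds because the root has $8q$ children and every other node has at most two.
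\end{proof}

Let $\nu_\tau$ be the number of singular values of $T_\tau$ that exceed $1/2$. It is zero on level $J$.

\begin{lem}[Ranks along the Tree]\label{lem:ranks}
With sums taken over all arcs $\tau\ne o$, the following hold.
\begin{enumerate}
\item[a)] $\sigma_{q\nu_\tau+1}(G_\tau)\le2^{-q}\|B\|$ for every arc $\tau\ne o$.
\item[b)] If $X$ has order $n$, then $\sum_\tau\nu_\tau=O(qJn)$.
\item[c)] If $X$ is as in Lemma~\ref{lem:few} and $k\le n$, then $\sum_\tau\min\{k,q\nu_\tau\}=O(q^2J\sqrt{nk/\beta})$.
\end{enumerate}
\end{lem}
\begin{proof}
a) There is a matrix $T'$ with $\|T'\|\le1/2$ such that $T_\tau-T'$ has rank $\nu_\tau$. By telescoping, $T_\tau^q-(T')^q$ has rank at most $q\nu_\tau$. Also $\|G_{\tau^+}\|\le\|B\|$.

b) Fix a level $h<J$, and put $\ell=2^{-h}$ and $s=4\ell$. Each arc $\tau$ of this level has a subspace of dimension $\nu_\tau$ on which $\|(w_\tau I-Y)f\|\le2\ell\|f\|$. Since $1-\rho\le\ell$, we have $\|(e^{i\theta_\tau}I-X)f\|\le s\|f\|$ on that subspace. The midpoints are spaced $\pi\ell/(4q)$ apart, so a greedy colouring splits the level into $O(q)$ $s$-families. By Lemma~\ref{lem:gram} the level contributes $O(qn)$.

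c) We bound the contribution of one level $h<J$. If $s\ge\beta/2$, the level has at most $64q/\beta$ arcs. By the proof of b) it contributes at most $\min\{64qk/\beta,\,O(q^2n)\}=O(q^2\sqrt{nk/\beta})$.

Suppose $s<\beta/2$. By Lemma~\ref{lem:few}.a, only arcs with $|\theta_\tau|\le\pi/2$ matter. Put $\Theta_0=16s\sqrt{n/(k\beta)}\ge16s$. There are $O(q\sqrt{n/(k\beta)})$ arcs with $|\theta_\tau|<\Theta_0$, and each contributes at most $k$. For $\Theta=2^i\Theta_0$ with $i\ge0$, Lemma~\ref{lem:few}.b shows that the arcs with $\theta_\tau\in[\Theta,2\Theta]$ satisfy
\[
\sum q\nu_\tau=O\Big(\frac{q^2ns}{\beta\Theta}\Big)=O\big(2^{-i}q^2\sqrt{nk/\beta}\big).
\]
Negative angles are handled by conjugation, since $X$ is real. Summing over $i$ completes the proof.
\end{proof}

\section{The Order of a Lazy Chain}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
\emph{Upper bound.} If $\beta<1/n$, then $\sqrt{nk/\beta}>n$ and the chain itself is a suitable model. Otherwise $\eta\le\beta/2$, so the digraph of Lemma~\ref{lem:euler} is $\frac\beta2$-lazy. Take $X$ and $B$ as in Section~\ref{sec:back}.

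Let $P_\tau$ project onto the top $\min\{k,q\nu_\tau\}$ right singular vectors of $G_\tau$, and stop at the nodes where $P_\tau=0$. By Lemma~\ref{lem:ranks}.a and \eqref{eq:norms}, this is a $\Gamma^{-3c}$-pruning. Let $\cV$ be spanned by the real and imaginary parts of the columns of the matrices in Lemma~\ref{lem:expand}. By Lemma~\ref{lem:ranks}.c,
\[
\dim\cV=O\big(q^3J\sqrt{nk/\beta}\big)=O\big(\sqrt{nk/\beta}\,\log^4\Gamma\big).
\]
For $t\le N$, every column of $X^tB$ is within distance $60qN^2\Gamma^{-3c}$ of $\cV$.

Let the columns of $V$ be an orthonormal basis of $\cV$. Put $\widehat W=V^\T XV$ and $b_i=V^\T Be_i$, and let $C$ be $\bar D^{1/2}V$ without the row of $\star$. By Fact~\ref{fact:proj}, \eqref{eq:traj} and \eqref{eq:norms}, the $\ell_1$-error is at most $60qN^2(N+1)\Gamma^{-3c}+N\eta\le\eps$.

\emph{Lower bound.} Let $h=\lfloor n/k\rfloor$. Take $k$ disjoint directed paths, each on the vertices $0,\dots,h-1$. The walk starts at $0$ and advances with probability $1/2$. The last vertex of each path and all unused states are absorbing.

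Put $a=\lceil4\sqrt h\rceil$, and consider the times $2ja$ with $0\le ja\le h-1$. They are at most $N$. The binomial distribution with $2ja$ fair trials has variance at most $h/2$. By Chebyshev's inequality, at time $2ja$ the walk lies in the window $\{x:|x-ja|<a/2\}$ with probability at least $7/8$. These windows are disjoint, and over all paths there are $k\lceil h/a\rceil\ge\sqrt{nk}/8$ of them.

Approximate each of these distributions to within $1/2$ by a vector from a subspace, and record the total mass of each such vector in each window. Every row of the resulting square matrix is within $\ell_1$-distance $3/4$ of the corresponding row of the identity. The matrix is therefore invertible, and the vectors are linearly independent.
\end{proof}

\section{A Solver for Shifted Eulerian Systems}\label{sec:solver}

To apply $T_\tau$ we must solve systems in $I-\zeta X$ for complex $\zeta$. We reduce them to Hermitian systems, using a random walk polynomial as the preconditioner.

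\begin{lem}[Dyadic Preconditioner]\label{lem:precond}
Let $\|Z\|\le\rho$. Put $Z_j=Z^{2^j}$, $U_j=\re(I-Z_j)$ and $\cH=\sum_{j=0}^J2^{-j}U_j$. Then all singular values of $\cH^{-1/2}(I-Z)\cH^{-1/2}$ lie between $1/((J+1)\sqrt{2J+3})$ and $3$.
\end{lem}
\begin{proof}
We have $\|Z_J\|\le1/2$, so $U_J\succeq I/2$. By \eqref{eq:basic}, both $\|(I-Z_j)x\|^2$ and $\|(I-Z_j)^*x\|^2$ are at most $2\|x\|_{U_j}^2$. The telescoping identity
\[
I-Z=\sum_{j<J}2^{-j-1}(I-Z_j)^2+2^{-J}(I-Z_J)
\]
and Cauchy--Schwarz now give $|y^*(I-Z)x|\le3\|y\|_\cH\|x\|_\cH$. This is the upper bound.

For the lower bound, let $V_b=2^{-b}\sum_{a=0}^{2^b-1}Z^a$ for $0\le b\le J$. We claim that
\begin{equation}\label{eq:avg}
\|V_bx\|_\cH^2\le(2J+3)\|x\|_\cH^2 .
\end{equation}
Let $\Delta_j=I-Z_j^*Z_j$. The contraction $V_b$ commutes with $Z_j$, so \eqref{eq:basic} gives
\[
\|V_bx\|_{U_j}^2\le\|x\|_{U_j}^2+\tfrac12\|V_bx\|_{\Delta_j}^2 .
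\]
The sequence $f(a)=\|Z^ax\|^2$ is nonincreasing. With $l=\max\{b,j\}$, convexity gives
\[
2^{-j}\|V_bx\|_{\Delta_j}^2\le2^{-j-b}\sum_{a<2^b}\big(f(a)-f(a+2^j)\big)\le2^{-l}\big(f(0)-f(2^{l+1})\big).
\]
The last step uses that the sum is unchanged when $b$ and $j$ are exchanged. The last bracket is at most $2\|x\|_{U_{l+1}}^2$ if $l<J$, and at most $\|x\|^2\le2\|x\|_{U_J}^2$ if $l=J$. In both cases the right side is at most $4\|x\|_\cH^2$. Summing over $j$ proves \eqref{eq:avg}.

Replacing $Z$ by $Z^*$ leaves $\cH$ unchanged, so \eqref{eq:avg} also holds for $V_b^*$. Put $y=\sum_{b=0}^JV_b^*x$. Then $\|y\|_\cH\le(J+1)\sqrt{2J+3}\,\|x\|_\cH$. Since $V_b(I-Z)=2^{-b}(I-Z_b)$, we have $\re\big(y^*(I-Z)x\big)=\|x\|_\cH^2$. The lower bound follows.
\end{proof}

\begin{lem}[Shifted Solves]\label{lem:solve}
Let $X$ be the matrix constructed in Section~\ref{sec:back}. After $\hO(m)$ preprocessing, with high probability a system in $I-\zeta X$ or its adjoint, for any $|\zeta|\le\rho$, can be solved to relative Euclidean error $\Gamma^{-O(1)}$ in $\hO(m)$ operations.
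\end{lem}
\begin{proof}
By Theorem~\ref{thm:sv} and Lemma~\ref{lem:euler}.c, we can compute sparse approximations $\widetilde X_j$ of $X^{2^j}$ for all $j\le J$. Let $Z=\zeta X$ and
\[
\widetilde\cH=\sum_{j=0}^J2^{-j}\re\big(I-\zeta^{2^j}\widetilde X_j\big).
\]
By \eqref{eq:basic}, $I-(X^{2^j})^*X^{2^j}\preceq I-Z_j^*Z_j\preceq2U_j$, and likewise for the adjoints. The guarantee of Theorem~\ref{thm:sv} with $y=x$ therefore gives $\frac12\cH\preceq\widetilde\cH\preceq\frac32\cH$. The matrix $D^{1/2}\widetilde\cH D^{1/2}$ is Hermitian and diagonally dominant, with $\hO(n)$ nonzero entries. So Theorem~\ref{thm:bdd} solves systems in $\widetilde\cH$.

By Lemma~\ref{lem:precond}, the singular values of $\widetilde\cH^{-1/2}(I-Z)\widetilde\cH^{-1/2}$ lie in $[\Omega(J^{-3/2}),6]$. Hence the iteration
\[
x\leftarrow x+\tfrac1{36}\,\widetilde\cH^{-1}(I-Z)^*\,\widetilde\cH^{-1}\big(b-(I-Z)x\big)
\]
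contracts the $\widetilde\cH$-norm of the error by a factor $1-\Omega(J^{-3})$. Performing the two inner solves with relative error $\delta$ changes this factor by $O(\delta)$, so $\delta$ may be a small multiple of $J^{-3}$. Since $\widetilde\cH$ has condition number $O(N)$, it suffices to run $O(J^3\log\Gamma)$ iterations. The adjoint system has the same preconditioner.
\end{proof}

\section{The Adaptive Algorithm}\label{sec:alg}

This section proves Theorem~\ref{thm:alg}. The algorithm builds a pruning without forming any matrix $G_\tau$. By Lemma~\ref{lem:solve}, applying $G_\tau$ or $G_\tau^*$ to one vector takes $O(qJ)$ solves, and so $\hO(m)$ operations. The matrices $T_\tau$ are contractions, so the errors of consecutive solves only add up. We compute every product below to absolute error $\Gamma^{-3c}$.

\begin{algorithm}[H]
\caption{$\Reduce(W,S,N,\eps)$}
1. Construct $X$, $\bar D$ and $B$ as in Section~\ref{sec:back}, and run the preprocessing of Lemma~\ref{lem:solve}.

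2. Set $P_o=I$. Visit the children of every visited node whose projection is nonzero. On level $J$ set $P_\tau=0$. At any other arc $\tau$, for $s=0,1,2,4,\dots$ do:

\qquad 2.1 If $s\ge k$, set $P_\tau=I$ and leave the loop.

\qquad 2.2 Draw a standard complex Gaussian matrix $\Omega\in\C^{(n+1)\times s}$. Let $P$ project onto the column span of $G_\tau^*\Omega$.

\qquad 2.3 Draw a standard complex Gaussian vector $g\in\C^k$. If $\|G_\tau(I-P)g\|\le\Gamma^{-3c/2}$, set $P_\tau=P$ and leave the loop.

3. For every visited $\tau\ne o$, every $0\le j<q$, and every $y$ in an orthonormal basis of the range of $P_{\tau^+}$, output $\big(c_{\tau,j},\ \bar D^{1/2}T_\tau^{j+1}G_{\tau^+}y,\ \bar y\big)$, omitting the coordinate $\star$.
\end{algorithm}

\begin{lem}[Range Finding, cf.~\cite{HMT}]\label{lem:range}
Except with probability $O(n^2\Gamma^{-c/2})$, one round of Steps 2.2 and 2.3 has both of the following properties. If it accepts, then $\|G_\tau(I-P)\|\le\Gamma^{-c}$. If $\sigma_{s+1}(G_\tau)\le3\Gamma^{-3c}$, then it accepts.
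\end{lem}
\begin{proof}
A standard complex Gaussian has modulus at most $x$ with probability at most $x^2$. Apply this to the component of $g$ along the top right singular vector of $G_\tau(I-P)$. It follows that the first property fails with probability at most $4\Gamma^{-c}$.

For the second property, write $G_\tau^*=A_1+A_2$, where $A_1$ is the singular value decomposition truncated at rank $s$ and $\|A_2\|\le3\Gamma^{-3c}$. Let $V_1$ hold the top $s$ right singular vectors. The matrix $\Omega_1=V_1^*\Omega$ is a standard Gaussian matrix of order $s$, and $A_1=A_1\Omega\,\Omega_1^{-1}V_1^*$. Let $G_\tau^*\Omega+E$ be the product actually computed. It is annihilated by $I-P$, so
\[
\|(I-P)G_\tau^*\|\le\|A_2\|+\big(\|E\|+\|A_2\|\|\Omega\|\big)\|\Omega_1^{-1}\| ,
\]
where the second term is absent for $s=0$.

The distance from a column of $\Omega_1$ to the span of the other columns is the modulus of a standard Gaussian. Hence $\|\Omega_1^{-1}\|\le\Gamma^{c/2}$ except with probability $s^2\Gamma^{-c}$. By Markov's inequality, $\|\Omega\|,\|g\|\le\Gamma^{c/4}$ except with probability $O(n^2\Gamma^{-c/2})$. The tested quantity is then $O(\Gamma^{-2c})$, and the round accepts.
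\end{proof}

The next lemma shows that any low dimensional description of the trajectories, even one that the algorithm does not know, forces the ranks along the tree to be small.

\begin{lem}[Comparison with the Optimum]\label{lem:opt}
Let $N'=2Nq$ and $r=\wid(N',\eta)$. There are integers $s_\tau\ge0$ with $\sum_{\tau\ne o}s_\tau=O(q^2Jr)$ such that $\sigma_{s_\tau+1}(G_\tau)\le3\Gamma^{-3c}$ for all arcs $\tau\ne o$.
\end{lem}
\begin{proof}
By \eqref{eq:traj} and \eqref{eq:norms}, some subspace $\cV$ of dimension $r$ is within distance $\kappa(N'+1)\eta$ of every column of $X^tB$ with $t\le N'$. Let $P$ project onto $\cV$. Let $\widehat X=PXP$, viewed as a contraction on $\cV$, and let $\widehat B=PB$.

For $t\le N'$, Fact~\ref{fact:proj} gives
\[
\|X^tB-\widehat X^t\widehat B\|\le\sqrt k\,\kappa(N'+1)^2\eta\le\Gamma^{-3c},
\]
because $\kappa\eta=\sqrt{512n}\,\Gamma^{-4c}$. For $t>N'$ we have $\rho^t\le2^{-q}$. With \eqref{eq:norms}, this shows that $\rho^t\|X^tB-\widehat X^t\widehat B\|\le2\Gamma^{-3c}$ for all $t\ge0$.

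Define $\widehat G_\tau$ and $\widehat\nu_\tau$ from $\widehat X$ and $\widehat B$ as in Section~\ref{sec:tree}. We have $G_\tau=f(\rho X)B$ and $\widehat G_\tau=f(\rho\widehat X)\widehat B$, where $f$ is a product of factors $\ell/(w-z)$ with $|w|=1+\ell$. The Taylor coefficients of each factor have absolute sum $1$, so those of $f$ have absolute sum at most $1$. Therefore $\|G_\tau-\widehat G_\tau\|\le2\Gamma^{-3c}$. Put $s_\tau=q\widehat\nu_\tau$, and apply parts a) and b) of Lemma~\ref{lem:ranks} to $\widehat X$, which has order $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Choose $c_0$ so that $N'\le c_0N\log\Gamma$ and $\eta\ge\Gamma^{-c_0}$. Then $\wid(N',\eta)\le r^*$. Also $k\le r^*$, because vectors within $\ell_1$-distance $1/2$ of distinct point masses are linearly independent. The algorithm runs $O(qN\log(2k))$ rounds in total, so with high probability Lemma~\ref{lem:range} holds for all of them.

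\emph{Correctness.} The projections form a $\Gamma^{-c}$-pruning. On level $J$ this follows from $\|G_\tau\|\le2^{-q}\|B\|$. By Lemma~\ref{lem:expand}, \eqref{eq:traj} and \eqref{eq:norms}, the exact output has $\ell_1$-error at most $60qN^2\Gamma^{-c}+N\eta\le\eps/2$. There are $O(q^2Nk)$ triples and $|c_{\tau,j}(t)|=O(N)$ for $t\le N$. So the inexact products in Step 3 add at most $\eps/2$.

\emph{Cost.} By Lemmas~\ref{lem:range} and~\ref{lem:opt}, the loop at $\tau$ ends with $s\le2\min\{k,s_\tau\}$. It uses $O(s+1)$ products with $G_\tau$ or $G_\tau^*$, and $O(ks^2)$ operations for orthonormalization in $\C^k$. A node with $s_\tau=0$ has no visited children, so at most $8q+2\sum_\tau s_\tau$ arcs are visited. Step 3 outputs $O(q^2k+q\sum_\tau s_\tau)$ triples, each at cost $\hO(m)$. Since $\sum_\tau s_\tau=\hO(r^*)$, there are $\hO(r^*)$ triples and the total cost is $\hO(r^*(m+k^2))$.

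Finally, the integrand in $c_{\tau,j}(t)$ is $z^t$ times a polynomial of degree $O(qJ)$. Integrating term by term, and evaluating at the endpoints of $\tau$ by repeated squaring, takes $\hO(1)$ operations.
\end{proof}

\end{document}
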